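# Look again: on the worst-case number of feature visualizations needed to predict a unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Can feature visualization be repaired by optimizing something better? Geirhos et al. (2024) proved that the maximum and minimum of a unit do not suffice to predict it. We determine how far this impossibility extends. We allow a visualization to be the exact global maximizer of any upper semicontinuous function of an image and all of its hidden activations, and we let the user choose new objectives over $r\le d$ rounds, where $d$ is the number of pixels. For an $L$-Lipschitz unit in a suitable ReLU architecture of polynomial size, with $1\le L\le K$, guaranteeing sup-norm error below $L/(2K)$ takes between $K^{d/r}$ and $(K+1)^{d/r}$ visualizations per round, up to factors polynomial in $d$ and $K$. The lower bound comes from a fooling circuit with polynomially bounded weights. The upper bound needs only regularized maxima and minima of the unit itself. For sufficiently wide networks, a polynomial budget per round therefore requires $\Theta(\min\{d,\text{depth}\})$ rounds. If weights are unrestricted, a similar lower bound holds for objectives on polynomially many images at once.

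## 1 Introduction

Feature visualization explains a unit through inputs that activate it strongly (Erhan et al., 2009). Much of its development has been a search for better objectives: image priors, directions in place of single neurons, robustness to transformations, and diversity terms (Olah et al., 2017).

Geirhos et al. (2024) questioned this program. They built circuits that make a unit display arbitrary pictures, and proved that no decoder of a unit's extrema beats a constant prediction in the worst case. Their theorems concern one unregularized maximum and minimum of one unit, and they mention several possible ways out. Regularization might make affine units predictable. Capping the activation might defeat one of their attacks. The other units of their fooling circuit keep their original visualizations. We grant the user all of these options at once and ask three questions.

1. **Adversarial perspective: Can a better objective make feature visualization reliable?** In the worst case, not within a few rounds. We construct a polynomial-size circuit that withstands exponentially many visualizations, even if their objectives involve every unit of the circuit (Section 2).
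2. **Constructive perspective: How much can repeated visualization reveal?** Regularizers chosen in response to earlier visualizations attain essentially the same bound, so the impossibility cannot be pushed much further (Section 3).
3. **Architectural perspective: Can we do better than going layer by layer?** For wide networks with at least as many pixels as layers, and polynomially many single-image visualizations per round, the worst-case saving in rounds is at most a constant factor (Section 4).

Appendix A discusses earlier work and the ideas we borrow. All proofs are in Appendix B.

## 2 Adversarial perspective: Can a better objective make feature visualization reliable?

**Notation and definitions.** We consider layered ReLU networks on $\mathcal I=[0,1]^d$ with $n$ units and depth $D$, the number of affine maps. The vector $\operatorname{act}(x)\in\mathbb R^n$ lists all pre-activations. Its last entry is the unit $f(x)$ to be predicted. The user knows the architecture but is not shown the weights. Lipschitz constants refer to $\|\cdot\|_\infty$.

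An *objective* is an upper semicontinuous function $J:\mathcal I\times\mathbb R^n\to[-\infty,\infty)$. Its *visualization* is the lexicographically smallest maximizer $x^*$ of $J(x,\operatorname{act}(x))$, together with $\operatorname{act}(x^*)$. This covers units, channels and directions in any layer, penalties on the image, capped activations, and search over a dataset. An objective is *plain* if it has the form $\pm f(x)-R(x)$, where the regularizer $R$ may take the value $+\infty$.

An *$(r,q)$-protocol* requests up to $q\ge1$ visualizations in each of $r$ rounds. Its choices may depend, in any jointly Borel way, on a random seed and on earlier rounds. A *decoder* then turns the answers into a prediction $\hat f$. The method analyzed by Geirhos et al. corresponds to $r=1$ and $q=2$.

A *$(K,\varepsilon)$-instance*, for $0<\varepsilon\le\frac12$, is a network with a test input $x^\circ$ such that $f$ is $2K\varepsilon$-Lipschitz and
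$$f_{\min}=\tfrac12-\varepsilon,\qquad f_{\max}=\tfrac12+\varepsilon,\qquad f(x^\circ)\in\{f_{\min},f_{\max}\}.$$
A distribution over instances *fools* a protocol if no decoder, even when given $x^\circ$ after the last round, tells whether $f(x^\circ)=f_{\max}$ with probability above $0.6$. In that case every decoder has
$$\|f-\hat f\|_\infty\ \ge\ \varepsilon=\frac{f_{\max}-f_{\min}}2$$
with probability at least $0.4$. This is the error of the constant prediction $\frac12$.

### 2.1 A circuit that withstands visualization of all its units

**Theorem 1.** *Let $K\ge2$ and $r,b\ge1$ be integers with $k:=rb\le d$. Let $0<\varepsilon\le\frac12$ and $m=2\lceil k\log_2K\rceil$. There is an architecture of depth $O(k)$ with $O(krKm^7)$ units such that, if*
$$q\le\frac{K^b}{15000\,rm},$$
*a single distribution over $(K,\varepsilon)$-instances on this architecture fools every $(r,q)$-protocol. All weights are bounded by a polynomial in $k$ and $K$.*

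The circuit is a combination lock. It rounds $k$ pixels to $K$ gray levels and compares them with a secret word, which is divided into $r$ blocks of length $b$. The test input is the image that matches the whole word.

An ordinary lock would be useless here, since visualizing the unit that says "open" reveals the word. We therefore represent each state of the lock by a random subspace. An image in a given state produces a Gaussian vector in that state's subspace, and images with different rounded pixels produce nearly uncorrelated vectors. The activations of any one image then have the same law no matter how far it gets into the lock.

The main difficulty is that a global optimizer compares exponentially many images, whose activations all come from polynomially many weights. We show that they nevertheless compete much as independent ones would (Lemma 1). Whatever the objective, its winner is unlikely to match a new block. A round thus reveals at most one block, and the last layer's response to the full word remains hidden.

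### 2.2 Objectives on several images

Transformation robustness and diversity terms couple several images. A *batch objective of size $s$* is an upper semicontinuous function of $(x_i,\operatorname{act}(x_i))_{i\le s}$. Its visualization is the lexicographically smallest maximizing batch, with all activations. To average over finitely many continuous transformations, one gives the value $-\infty$ to batches that are not transformed copies of $x_1$.

**Theorem 2.** *Let $K,r,b,k,\varepsilon$ be as in Theorem 1, and let $s\ge1$. There is an architecture of size polynomial in $k,K,s$ such that every $(r,q)$-protocol with batch size $s$ and*
$$q\le \frac{K^b}{100\,rs}$$
*is fooled by some distribution over $(K,\varepsilon)$-instances on this architecture.*

Here the distribution depends on the protocol, and we do not bound the weights.

## 3 Constructive perspective: How much can repeated visualization reveal?

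The exponent in Theorem 1 decays like $d/r$. The next result shows that no better circuit can avoid this decay. Recall that the *pseudo-dimension* of a class is the VC dimension of the sets $\{(x,t):f(x)\ge t\}$. For ReLU networks with $p$ parameters and depth $D$, it is $O(pD\log p)$ (Bartlett et al., 2019).

**Theorem 3.** *Let $\mathcal G$ be a class of $L$-Lipschitz functions $\mathcal I\to[0,1]$ of pseudo-dimension at most $P$. For all integers $K,r\ge1$ and all $\delta\in(0,1]$, there is a deterministic $(r,q)$-protocol with plain objectives and*
$$q\le 32\,P\,K^{d/r}\ln(1+K^d/\delta)+2,$$
*and a decoder, such that $\|f-\hat f\|_\infty\le \frac L{2K}+\frac\delta2$ for every $f\in\mathcal G$. Hidden activations are not used.*

The protocol uses its current explanation of the unit as the regularizer, so that visualizations show where this explanation is wrong. Combining the two bounds gives the trade-off stated in the abstract.

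**Corollary 1.** *Let $K\ge2$, $1\le L\le K$ and $1\le r\le d$. Consider all networks on the architecture of Theorem 1, with $b=\lfloor d/r\rfloor$, whose output is $L$-Lipschitz and $[0,1]$-valued. Let $q^*$ be the least $q$ for which an $(r,q)$-protocol and a decoder achieve error below $L/(2K)$ with probability at least $2/3$ on each of them. Then*
$$\frac{K^{d/r}}{\operatorname{poly}(d,K)}\ \le\ q^*\ \le\ (K+1)^{d/r}\operatorname{poly}(d,K).$$

For comparison, evaluating $f$ on a fixed grid of $K^d$ images gives error $L/(2K)$. In the worst case, then, one round of perfect visualization is about as useful as grid search, and $r$ rounds of $q$ visualizations are about as useful as a grid of $q^r$ images.

**Table 1: Theory overview.** "No" means that some network of polynomial size forces an error of half the unit's range. In the two middle rows, this error equals $L/(2K)$.

| Objectives | Rounds | Visualizations per round | Can we predict $f$? |
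|---|---|---|---|
| $\pm f$ | $1$ | $2$ | No (Geirhos et al.) |
| one image, all activations | $r$ | $\Omega\big(K^{\lfloor d/r\rfloor}/(rd\log K)\big)$ | No (Theorem 1) |
| $s$ images, all activations | $r$ | $K^{\lfloor d/r\rfloor}/(100rs)$ | No, for unrestricted weights (Theorem 2) |
| $\pm f-R$ | $r$ | $O\big(PK^{d/r}\log(K^d/\delta)\big)$ | Yes, within $\frac L{2K}+\frac\delta2$ (Theorem 3) |

## 4 Architectural perspective: Can we do better than going layer by layer?

Work on circuits explains each layer in terms of the one before it (Olah et al., 2020). In our model this strategy always succeeds.

**Proposition 1.** *For every architecture, a deterministic $(D,\,1+\max\{d,n\})$-protocol determines $f$ exactly.*

One might hope to save rounds by visualizing all layers in parallel. With a polynomial budget, the better of Proposition 1 and Theorem 3 is already optimal up to a constant factor.

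**Corollary 2.** *Fix an integer $C\ge7$. Let $n$ be sufficiently large, $d,D\le n$, and $\mu:=\min\{d,D\}\le n^{1/20}$. Consider networks with at most $n$ units, depth at most $D$, and an $n$-Lipschitz output in $[0,1]$. With $n^C$ single-image visualizations per round, $\mu$ rounds suffice for error $1/n$. Guaranteeing error below $\frac12$ with probability $2/3$ requires $\Omega(\mu/C)$ rounds.*

## 5 Conclusion

1. **Adversarial perspective:** The impossibility found by Geirhos et al. survives regularization, nonlinear objectives, and access to every hidden unit. No fixed, polynomially long list of single-image objectives gives a worst-case guarantee.
2. **Constructive perspective:** The impossibility ends once the user can revise the objective often enough. For Lipschitz units of bounded pseudo-dimension, it suffices to visualize the difference between the unit and its current explanation.
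3. **Architectural perspective:** For wide networks and polynomial budgets, the worst-case number of revisions is proportional to the smaller of depth and input dimension.

We leave open whether Theorem 2 holds with polynomially bounded weights.

# Appendix

## A Literature

### A.1 Related work on hiding network behavior

The closest work is Geirhos et al. (2024), from which we take the decoder formulation and the ReLU gate used in Appendix B.2. Bareeva et al. (2025) manipulate visualizations by fine-tuning the trajectory of gradient ascent. Both attacks target particular visualization procedures. Jagielski et al. (2020) show that a function supported on a tiny region takes exponentially many evaluations to extract, but one global maximization finds such a region. Cryptographic backdoors (Goldwasser et al., 2022; Draguns et al., 2026) can resist efficient auditors who see the weights, under hardness assumptions. Our guarantee is incomparable: it is unconditional and permits exact global search, but the weights are not shown.

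### A.2 Relationship to query learning

Round lower bounds for membership and equivalence queries are classical (Bshouty, 1997; Fischlin, 2001), and releasing a secret one block at a time is a standard device. There an adversary selects the counterexamples, and internal wires are invisible. Here the user selects the answer through an objective that reads every wire.

Theorem 3 uses the observation that maximizing value minus price simulates an equivalence query (Lahaie and Parkes, 2004). Its geometric error reduction is in the spirit of learning from random counterexamples (Angluin and Dohrn, 2017; Głuch and Urbanke, 2021). Braverman et al. (2026) characterize sequential learning for a wider family of counterexample generators.

### A.3 Borrowed techniques

Changing basis at random between the steps of a branching program is due to Kilian (1988). Lemma 2 is the usual probabilistic construction of a small-bias code (see Naor and Naor, 1993). Lemma 1 combines hypercontractivity with a known way of splitting an independent component off a nearly diagonal covariance (e.g., Allen-Zhu and Li, 2021, Proposition F.23).

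## B Proofs and theory details

In Appendices B.1–B.4, let $U=[K]^k$ and $N=|U|$. Note that $m$ is even and $K^b\le N\le2^m$.

### B.1 Helper lemmas

For a standard Gaussian vector $Z$, put $T_\theta g(y)=\mathbb E\,g(\theta y+\sqrt{1-\theta^2}Z)$. Norms of functions refer to standard Gaussian measure. We use three standard facts:

- $T_\theta T_{\theta'}=T_{\theta\theta'}$.
- $\|T_\theta g\|_2\le\theta\|g\|_2$ if $g$ has mean zero.
- $\|T_\theta g\|_{p'}\le\|g\|_p$ if $1<p\le p'$ and $\theta^2\le\frac{p-1}{p'-1}$ (Nelson, 1973).

**Lemma 1.** *Let $m\ge2$ be even. Let $(Y_u)$ be at most $2^m$ jointly Gaussian vectors, each standard, with*
$$\|\operatorname{Cov}(Y_u,Y_v)\|_{\rm op}\le\rho:=\frac1{256m^3}\qquad(u\ne v).$$
*If Borel sets $E_u$ satisfy $\sum_u\mathbb P(Y_u\in E_u)\ge600m$, then $\mathbb P(Y_u\notin E_u\text{ for all }u)\le2^{-m}$.*

*Proof.* Let $p_u=\mathbb P(Y_u\in E_u)$. Discard all $u$ with $p_u<2^{-m}$. The remaining indices satisfy $\Lambda:=\sum p_u\ge599m$. Put $g_u=\mathbf 1_{E_u}-p_u$ and $\theta=1/(16m)$, so that $\theta^2=m\rho$.

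*Smoothing.* Since $T_\theta=T_{1/\sqrt m}\,T_{1/16}\,T_{1/\sqrt m}$, the three facts give
$$\|T_\theta g_u\|_m\le\tfrac1{16}\|T_{1/\sqrt m}\,g_u\|_2\le\tfrac1{16}\|T_{1/\sqrt m}\mathbf 1_{E_u}\|_2\le\tfrac1{16}\,p_u^{m/(m+1)}\le\frac{p_u}8 .$$
The second inequality holds because centering does not increase the $L^2$ norm. For $a\ge2$ we have $|g_u^a|\le|g_u|\le g_u+2p_u$ pointwise. Hence
$$\|T_\theta(g_u^a)\|_m\le\gamma_ap_u,\qquad\text{where }\gamma_1=\tfrac18\text{ and }\gamma_a=3\text{ for }a\ge2. \tag{1}$$

*Decoupling.* Take distinct $u_1,\dots,u_l$ with $l\le m$. The stacked vector $(Y_{u_i})$ has covariance $I+\Delta$, where $\Delta$ has zero diagonal blocks and $\|\Delta\|_{\rm op}\le(l-1)\rho\le\theta^2$. So $I+\Delta/\theta^2$ is the covariance of a centered Gaussian family $(V_i)$ with standard marginals. With independent standard $Z_i$, the family $(\theta V_i+\sqrt{1-\theta^2}Z_i)$ has the law of $(Y_{u_i})$. Integrating out the $Z_i$, then applying Hölder's inequality and (1), gives
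$$\Big|\mathbb E\prod_ig_{u_i}^{a_i}(Y_{u_i})\Big|=\Big|\mathbb E\prod_iT_\theta(g_{u_i}^{a_i})(V_i)\Big|\le\prod_i\gamma_{a_i}p_{u_i}.$$

*Moments.* Let $F=\sum_ug_u(Y_u)$. Expand $F^m$ and group the terms by the partition $\Pi$ of $[m]$ that records which indices coincide. By the exponential formula,
$$\mathbb EF^m\le\sum_\Pi\prod_{\beta\in\Pi}\gamma_{|\beta|}\Lambda=m!\,[t^m]\exp\Big(\Lambda\big(\tfrac t8+3(e^t-1-t)\big)\Big).$$
This series has nonnegative coefficients, so $\mathbb EF^m\le m!\,t^{-m}e^{\Lambda(t/8+3t^2)}$ for $0<t\le1$. If no set is hit, then $F=-\Lambda$. Taking $t=8m/\Lambda$, Markov's inequality bounds the probability of this by
$$\frac{m!}{(8m)^m}\,e^{m+192m^2/\Lambda}\le\big(e^{4/3}/8\big)^m\le2^{-m}.\qquad\square$$

**Lemma 2.** *Let $\rho\in(0,1)$ and $w=\lceil4m/\rho^2\rceil$. There are maps $\chi_{l,i}:[K]\to\{0,1\}$, for $l\le w$ and $i\le k$, such that the unit vectors*
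$$c(u)_l=w^{-1/2}(-1)^{\sum_i\chi_{l,i}(u_i)},\qquad u\in U,$$
*satisfy $|\langle c(u),c(v)\rangle|\le\rho$ for $u\neq v$, and $c(u)_1=w^{-1/2}$ for all $u$.*

*Proof.* Choose the maps uniformly at random. For $u\ne v$, the inner product is an average of $w$ independent uniform signs. By Hoeffding's inequality, it exceeds $\rho$ in absolute value with probability at most $2e^{-2m}$. There are fewer than $4^m/2$ pairs, so some choice works for all of them. Now replace each $\chi_{l,i}$ by $\chi_{l,i}+\chi_{1,i}$ modulo 2. This multiplies each $c(u)$ by a sign and makes its first coordinate positive. $\square$

### B.2 The circuit

**Front end.** For $u\in U$, define the cell
$$C_u=\{x\in\mathcal I:\ u_i-1\le Kx_i\le u_i\text{ for all }i\le k\}.$$
For $a\in[K]$, let $\tau_a(\xi)=\max\{0,1-|2K\xi-2a+1|\}$, a linear combination of three ReLUs. Put
$$\eta(x)=\min_{i\le k}\sum_a\tau_a(x_i),\qquad \eta_{i,a}(x)=\min\{\eta(x),\tau_a(x_i)\}.$$
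The function $\eta$ is $2K$-Lipschitz with values in $[0,1]$. It equals $1$ at cell centers and vanishes where cells meet. On $C_u$ we have $\eta_{i,a}=\eta\,\mathbf 1_{u_i=a}$.

Since $\min\{\xi,\xi'\}=\xi-\operatorname{ReLU}(\xi-\xi')$, these functions take $O(k)$ layers of width $O(kK)$. They are nonnegative, so later layers can copy them forward.

One more layer, of width $O(kw+kK)$, produces $\eta\,c(u)$. Indeed, for $\nu=\sum_i\chi_{l,i}(u_i)\in\{0,\dots,k\}$, the quantity $\eta\nu$ is linear in the $\eta_{i,a}$, and
$$\eta(-1)^\nu=\eta-2\operatorname{ReLU}(\eta\nu)+4\sum_{j=1}^{k-1}(-1)^{j+1}\operatorname{ReLU}(\eta\nu-j\eta).$$
Nothing in the front end is secret.

**Lock.** Draw $z\in U$ uniformly. For $0\le t\le r$, let
$$S_t=\{u\in U:u_i=z_i\text{ for all }i\le tb\},$$
so that $S_0=U$ and $S_r=\{z\}$. The lock has states $0,\dots,r$ and starts in state $\sigma_0(u)=0$. It moves by $\sigma_j(u)=\operatorname{next}_j(\sigma_{j-1}(u),u_j)$, where
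$$\operatorname{next}_j(\sigma,a)=\begin{cases}\lceil j/b\rceil&\text{if }\sigma=0\text{ and }a\ne z_j,\\ \sigma&\text{otherwise.}\end{cases}$$
Thus the state records the block of the first mismatch so far.

Define the *level* of a pair $(j,\sigma)$ to be $\sigma$ if $\sigma\ge1$, and $\min\{\lfloor j/b\rfloor,r\}+1$ if $\sigma=0$. Two properties follow directly.

- **(L1)** If $u\notin S_t$, then all states $\sigma_j(u)$ are determined by $u$ and $z_1,\dots,z_{tb}$, and every $(j,\sigma_j(u))$ has level at most $t$.
- **(L2)** If $u\in S_t$, then for $j<tb$ the state is $0$ and the level is at most $t$. For $j\ge tb$, the level exceeds $t$.

**Labels.** Let $W=(r+1)w$. Take matrices $G_{j,\sigma}\in\mathbb R^{W\times w}$ for $1\le j\le k$ and $0\le\sigma\le r$. The *labels* of $u$ are
$$y_j(u)=G_{j,\sigma_j(u)}\,c(u),\qquad Y(u)=(y_1(u),\dots,y_k(u)).$$
Also put $y_0(u)=c(u)$. Suppose that the square matrices $G_j=[G_{j,0}|\cdots|G_{j,r}]$ are invertible. Define $M_{1,a}=G_{1,\operatorname{next}_1(0,a)}$ and, for $j\ge2$,
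$$M_{j,a}=[\,G_{j,\operatorname{next}_j(0,a)}\,|\cdots|\,G_{j,\operatorname{next}_j(r,a)}\,]\;G_{j-1}^{-1}.$$
Then $M_{j,a}G_{j-1,\sigma}=G_{j,\operatorname{next}_j(\sigma,a)}$, and so $y_j(u)=M_{j,u_j}y_{j-1}(u)$.

Suppose also that all label coordinates are at most a fixed $B\ge1$ in absolute value. Step $j$ of the lock is a single layer with pre-activations
$$o^\pm_{j,a}=\pm\eta\,y_{j-1}(u)-B(\eta-\eta_{j,a})\mathbf 1,\qquad a\in[K]. \tag{2}$$
The difference $\operatorname{ReLU}(o^+_{j,a})-\operatorname{ReLU}(o^-_{j,a})$ equals $\eta\,y_{j-1}(u)$ if $a=u_j$, and $0$ otherwise. Multiplying by $M_{j,a}$ and summing over $a$ gives $\eta\,y_j(u)$ as a linear function of this layer's outputs. The next layer can therefore form its own pre-activations (2). These pre-activations depend on the secrets only through the labels.

### B.3 Proof of Theorem 1

**The distribution.** Use Lemma 2 with $\rho=1/(256m^3)$, so $w=O(m^7)$. Give all $G_{j,\sigma}$ independent standard Gaussian entries, independent of $z$, and put $B=100kW^2$. Let $\zeta(u)$ be the first coordinate of $y_k(u)$. Add a last hidden layer with pre-activations $B\eta\zeta\pm\eta$ and $\eta$, and output
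$$f=\tfrac12+\varepsilon\big(\operatorname{ReLU}(B\eta\zeta+\eta)-\operatorname{ReLU}(B\eta\zeta-\eta)-\eta\big)=\tfrac12+\varepsilon\,\eta\operatorname{clip}_{[-1,1]}(B\zeta(u)).$$
The depth is $O(k)$ and the size is $O(krKm^7)$. Let $x^\circ$ be the center of $C_z$.

The assumption on $q$ gives $N\ge K^b\ge15000m$. Each of the following events fails with probability at most $0.01$.

1. All $kW^2$ matrix entries are at most $B/\sqrt w$ in absolute value, so all labels are bounded by $B$. This follows from Chebyshev's inequality.
2. Every $G_j^{-1}$ exists and has entries bounded by $B$. The norm of its $i$th row is the reciprocal of the distance from column $i$ of $G_j$ to the span of the other columns. That distance is distributed as $|\mathcal N(0,1)|$, so the failure probability is at most $kW/B$.
3. $|\zeta(z)|\ge1/B$.
4. Some $u$ has $\zeta(u)\ge1/B$, and some $u$ has $\zeta(u)\le-1/B$. For a fixed $u$, each has probability at least $1/3$. Two applications of Lemma 1, conditionally on $z$, bound the failure probability by $2^{1-m}$.

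Call their intersection $\mathcal E$, so $\mathbb P(\mathcal E)\ge0.96$. The distribution of the theorem is the law of the network and $x^\circ$ given $\mathcal E$. On $\mathcal E$ the weights are polynomially bounded. The function $f$ is continuous and $2K\varepsilon$-Lipschitz on every cell, hence on $\mathcal I$. By events 3 and 4 we have a $(K,\varepsilon)$-instance, with $f(x^\circ)=f_{\max}$ exactly when $\zeta(z)>0$.

**Keys.** By construction, there are fixed continuous maps $\Psi_u$, not depending on $z$ or the matrices, such that on $\mathcal E$
$$\operatorname{act}(x)=\Psi_u(x,Y(u))\qquad\text{for }x\in C_u.$$
Given an objective $J$, let $\xi_u$ be the lexicographically smallest maximizer of $J(x,\Psi_u(x,Y(u)))$ over $C_u$. Define the *key* of $u$ as the triple (maximum value, $-\xi_u$, $u$), ordered lexicographically. It is a Borel function of $Y(u)$.

The *ideal run* answers $J$ with $(\xi_u,\Psi_u(\xi_u,Y(u)))$ for the cell $u$ of largest key, which we call the *winner*. It agrees with the real run on $\mathcal E$. It is also defined outside $\mathcal E$, and we analyze it without conditioning on $\mathcal E$.

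**One visualization.** Let $\mathcal F_t$ be generated by the user's seed, the letters $z_1,\dots,z_{tb}$, and all $G_{j,\sigma}$ of level at most $t$. We claim that for $1\le t\le r$ and every $\mathcal F_{t-1}$-measurable objective,
$$\mathbb P(\text{the winner lies in }S_t)\le601\,m/K^b. \tag{3}$$

Condition on $\mathcal F_{t-1}$. By (L2), the key of $u\in S_{t-1}$ is now a fixed function of
$$Y_u=(y_j(u))_{j\ge\max\{1,(t-1)b\}},$$
and these labels use only unrevealed matrices. Given also $z$, the $Y_u$ are jointly Gaussian and each is standard. For $u\ne v$, their cross-covariance is block diagonal, with blocks $\mathbf 1_{\sigma_j(u)=\sigma_j(v)}\langle c(u),c(v)\rangle I_W$. Thus Lemma 1 applies for every $z$. Moreover, the law of each individual key does not depend on the unrevealed part of $z$.

Let $\lambda$ be the sum of the laws of the keys of all $u\in S_{t-1}$. Its total mass is $|S_{t-1}|\ge K^b\ge600m$. Its atoms have mass at most $1$, because a key contains $u$. Choosing quantiles one coordinate at a time, we find a threshold $\vartheta$ with
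$$\lambda(\text{key}>\vartheta)\le600m\le\lambda(\text{key}\ge\vartheta).$$
Let $p_u$ be the probability that the key of $u$ is at least $\vartheta$. Then $600m\le\sum_{u\in S_{t-1}}p_u\le600m+1$, and the $p_u$ do not depend on the unrevealed part of $z$.

If the winner lies in $S_t$, then either no key in $S_{t-1}$ reaches $\vartheta$, or some key in $S_t$ does. The first event has probability at most $2^{-m}\le K^{-b}$ by Lemma 1. Each $u\in S_{t-1}$ belongs to $S_t$ with probability $K^{-b}$, so the second has probability at most $(600m+1)K^{-b}$. This proves (3).

**All rounds.** Define a *shadow run* with the same seed. In round $t$ it answers each objective using the largest key in $U\setminus S_t$. By (L1) and induction, its round-$t$ objectives are $\mathcal F_{t-1}$-measurable and its round-$t$ answers are $\mathcal F_t$-measurable.

The ideal and shadow runs coincide unless, for some $t$, a round-$t$ shadow objective has its winner in $S_t$. By (3), this has probability at most $601mrq/K^b<0.05$.

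The shadow transcript and $z$ are $\mathcal F_r$-measurable. The variable $\zeta(z)$ is the first coordinate of $G_{k,0}c(z)$, and $(k,0)$ has level $r+1$. Hence $\zeta(z)$ is standard Gaussian given $\mathcal F_r$. Any decoder therefore guesses its sign with probability $\frac12$ in the shadow run, and at most $0.55$ in the ideal run. Given $\mathcal E$, the success probability is at most $0.55/0.96<0.6$. $\square$

### B.4 Proof of Theorem 2

We use the theorem of Bazzi (2009). There is a constant $C_0$ with the following property. If any $\kappa\ge C_0\log^2(Q/\gamma)$ of a family of random bits are independent and uniform, then a CNF with $Q$ clauses accepts them with probability within $\gamma$ of its acceptance probability on fully independent uniform bits.

**A longer lock.** Let $\kappa$ be a sufficiently large constant multiple of $s^2m^2$. Embed $U$ in the field $\mathbb F_{2^m}$ by writing base-$K$ numbers in binary. Let $\phi(u)\in\mathbb F_2^{\kappa m}$ be the binary representation of $(1,u,\dots,u^{\kappa-1})$. By the Vandermonde determinant, any $\kappa$ of these vectors are linearly independent.

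A Boolean circuit of polynomial size computes $\phi(u)$ from the bits $\mathbf 1_{u_i=a}$. On values in $\{0,\eta\}$, NOT is $\eta-\xi$ and AND is $\operatorname{ReLU}(\xi+\xi'-\eta)$. So the front end can also supply $\eta\,\phi(u)$.

Draw independent uniform $v_0,\dots,v_r\in\mathbb F_2^{\kappa m}$. States are now pairs $\omega=(\sigma,\pi)$, where the bit $\pi$ starts at $0$. After the $k$ original steps, the lock reads the bits of $\phi(u)$ one at a time, adding $v_{\sigma,i}\phi(u)_i$ to $\pi$. The final bit is
$$\pi(u)=\langle v_{\sigma_k(u)},\phi(u)\rangle.$$
Levels are defined from $j$ and $\sigma$ as before. Properties (L1) and (L2) still hold, except that the states in (L1) now also depend on $v_1,\dots,v_t$.

**Labels on separated scales.** Use Lemma 2 with $\rho=1/(2s)$. Any $2s$ code vectors then have a strictly diagonally dominant Gram matrix, so they are linearly independent. Put $W=2(r+1)w$. Let $H_{j,i}$ and $G'_{j,\omega}$ be $W\times w$ matrices with independent uniform entries in $[-1,1]$. For scales $1=\alpha_1\ge\dots\ge\alpha_{r+1}=\alpha_{r+2}>0$, to be chosen below, set
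$$G_{j,\omega}=\sum_{i=1}^{\ell}\alpha_iH_{j,i}+\alpha_{\ell+1}G'_{j,\omega},\qquad\ell=\text{level of }(j,\omega).$$
The square matrices $G_j$ are almost surely invertible, and labels are bounded by $B=(r+2)\sqrt w$. The construction of Appendix B.2 therefore applies.

After the last step $j$, a linear map sends each $G_{j,(\sigma,\pi)}c$ to $(-1)^\pi\sqrt w\,c_1$. We use it to output
$$f=\tfrac12+\varepsilon\eta(-1)^{\pi(u)}.$$
The size is polynomial in $k,K,s$. On $C_u$, the vector $\operatorname{act}(x)$ is a fixed continuous function of $x$, $Y(u)$ and $\pi(u)$. Again $x^\circ$ is the center of $C_z$.

**Shadow run.** An *entry* is a tuple of $s$ cells together with $s$ proposed values of their final bits. There are $(2N)^s$ entries. Define the key of an entry as before, by maximizing over the product of its cells with the true labels and the proposed bits, and use the entry itself as the last component. The *winner* is the highest entry whose bits are correct. It yields the visualization.

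Let $\mathcal F_t$ be generated by the seed, $z_1,\dots,z_{tb}$, the vectors $v_1,\dots,v_t$, all $H_{j,i}$ with $i\le t$, and all $G'_{j,\omega}$ of level at most $t$. In round $t$, the shadow run uses the highest correct entry with no cell in $S_t$. By (L1) and induction, its round-$t$ objectives are $\mathcal F_{t-1}$-measurable and involve only the scales $\alpha_1,\dots,\alpha_t$. Assuming these are fixed, we now choose $\alpha_{t+1}$.

**Choosing the next scale.** For $u\in S_{t-1}$ and $j\ge\max\{1,(t-1)b\}$, property (L2) gives
$$y_j(u)=\hat y_j(u)+e_j(u),\qquad \hat y_j(u)=\sum_{i\le t}\alpha_iH_{j,i}\,c(u),\qquad\|e_j(u)\|_\infty\le B\alpha_{t+1}.$$
All other labels are $\mathcal F_{t-1}$-measurable and involve only $\alpha_1,\dots,\alpha_t$. Given $\mathcal F_{t-1}$, the errors $e$ are independent of $\hat y$, since they do not involve the matrices $H_{j,t}$. Also, the $\hat y$-labels of any $2s$ distinct cells of $S_{t-1}$ have a joint density, because their code vectors are linearly independent.

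For a Borel set $A$ and a random vector $V$ with a density, continuity of translation in $L^1_{\rm loc}$ gives
$$\sup_{\|e\|_\infty\le\alpha}\mathbb P\big(\mathbf 1_A(V+e)\ne\mathbf 1_A(V)\big)\to0\qquad(\alpha\to0).$$
The comparison of two entries is a Borel event in the labels of at most $2s$ cells. There are finitely many comparisons and finitely many objectives. By dominated convergence over $\mathcal F_{t-1}$, we can therefore choose $\alpha_{t+1}$ so small that replacing $y$ by $\hat y$ changes no comparison in round $t$, except with probability $K^{-b}$. This holds for all choices of the later, smaller scales.

**One visualization.** Fix a round-$t$ shadow objective, and condition on $\mathcal F_{t-1}$ and all $H_{j,t}$. The order of the entries under $\hat y$ is now fixed, as are the final bits outside $S_{t-1}$. The rest of $z$ is still uniform. For every $z$, the final bits on $S_{t-1}$ are $\kappa$-wise independent and uniform, since they use only $v_0,v_t,\dots,v_r$.

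The event that a given entry is the highest correct one is a CNF in these bits with at most $(2N)^s+s$ clauses. Apply Bazzi's theorem with $\gamma=K^{-b}(2N)^{-s}$, which our choice of $\kappa$ permits, and sum over the entries. For every $z$, the law of the winner under $\hat y$ is then within total variation $K^{-b}$ of its law under fully independent bits.

The latter law does not depend on the rest of $z$. A fixed entry meets $S_t$ with probability at most $sK^{-b}$. So the true winner meets $S_t$ with probability at most $(s+2)K^{-b}$.

**Conclusion.** The real and shadow runs differ with probability at most $3srq/K^b\le0.03$. Given $\mathcal F_r$, the bit $\pi(z)=\langle v_0,\phi(z)\rangle$ is uniform. So any decoder succeeds with probability at most $0.53$.

Finally, condition on the final bits not all being equal, which makes the network a $(K,\varepsilon)$-instance. By pairwise independence and Chebyshev's inequality, this event has probability at least $1-1/N\ge0.99$. The success probability stays below $0.6$. $\square$

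### B.5 Proof of Theorem 3

Divide $\mathcal I$ into $K^d$ cubes of side $1/K$, and let $X$ be the set of their centers. Let
$$\mathcal H=\{\delta\lfloor g/\delta\rfloor\text{ restricted to }X:\ g\in\mathcal G\}.$$
A member of $\mathcal H$ is determined by at most $K^d/\delta$ threshold comparisons. By the Sauer–Shelah lemma, $\ln|\mathcal H|\le H:=P\ln(1+K^d/\delta)$.

Let $h^*\in\mathcal H$ correspond to $f$. It suffices to identify $h^*$, since predicting $h^*+\delta/2$ at the nearest center has error at most $L/(2K)+\delta/2$.

**Testing a set.** Given $g\in\mathcal H$ and a nonempty $T\subseteq X$, two plain objectives maximize and minimize $f-g$ on $T$. We have $h^*(x)=g(x)$ exactly when $0\le f(x)-g(x)<\delta$. So the two answers either certify that $h^*=g$ on $T$, or reveal $h^*(x)$ at some $x\in T$ where $g$ is wrong.

**One round.** Put $Q=K^{d/r}$ and $e_t=K^d/Q^t$. Suppose the current hypothesis $g\in\mathcal H$ is wrong on a set $A$ with $|A|\le e_{t-1}$. For $t=1$, any $g$ qualifies.

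Consider $h\in\mathcal H$ that differs from $h^*$ on at least $e_t$ points, and fix a set $A'$ of $\lceil e_t\rceil$ such points. Say that $T$ *isolates* $h$ if $T\cap(A\cup A')$ is a single point $x\in A'$. Testing such a $T$ reveals $h^*(x)$. Indeed, if $x\in A$, it is the only error of $g$ in $T$ and is returned. Otherwise, $g$ is certified on $T$. In both cases $h$ is refuted.

Include each point of $X$ in $T$ independently with probability $p=1/(4e_{t-1})$. Since $|A\cup A'|-1\le2e_{t-1}$,
$$\mathbb P(T\text{ isolates }h)\ge e_t\,p\,(1-2e_{t-1}p)=\frac1{8Q}.$$
Draw $\lfloor16QH\rfloor+1$ such sets. For a fixed pair $(h^*,h)$, they all fail with probability less than $e^{-2H}$. There are at most $e^{2H}$ pairs. So some list of sets, depending only on $g$ and $t$, works for all pairs under consideration.

The protocol tests the nonempty sets in this list. Its next hypothesis is any member of $\mathcal H$ consistent with the values learned. This hypothesis has fewer than $e_t$ errors. Since $e_r=1$, the last hypothesis is $h^*$. Each round uses at most $32QH+2$ visualizations. $\square$

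### B.6 Proof of Corollary 1

Apply Theorem 1 with $\varepsilon=L/(2K)$. Error below $\varepsilon$ identifies $f(x^\circ)$, and $2/3>0.6$. Hence $q^*>K^{\lfloor d/r\rfloor}/(15000rm)$.

For the upper bound, apply Theorem 3 with $K+1$ in place of $K$ and $\delta=L/(2K(K+1))$. The resulting error is below $L/(2K)$, and the pseudo-dimension is polynomial in $d$ and $K$. $\square$

### B.7 Proof of Proposition 1

Let $h_0(x)=x$, and let $h_\ell(x)$ be the output of layer $\ell$. Suppose the function $h_{\ell-1}$ is known. Choose at most $1+\max\{d,n\}$ inputs $x_i$ whose vectors $(1,h_{\ell-1}(x_i))$ span all vectors $(1,h_{\ell-1}(x))$ with $x\in\mathcal I$.

The objectives $-\|x-x_i\|_\infty$ return the pre-activations of layer $\ell$ at these inputs. Those pre-activations are linear in $(1,h_{\ell-1})$, so they are now known on all of $\mathcal I$. After $D$ rounds we know $f$. $\square$

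### B.8 Proof of Corollary 2

Proposition 1 uses at most $D$ rounds. Theorem 3 with $r=d$, $K=n^2$ and $\delta=1/n$ gives error at most $1/n$. Since $P=O(n^3\log n)$, it uses $O(n^6\log^2n)\le n^7$ visualizations per round.

For the lower bound, let $C_1\ge1$ be a constant such that the depth in Theorem 1 is at most $C_1k$. Take $K=\lfloor\sqrt n\rfloor$, $\varepsilon=\frac12$ and $b=2C+3$, and suppose that $r\le\mu/(C_1b)$.

Then $k=rb\le d$, the depth is at most $D$, and the output is $n$-Lipschitz. The size is $O(\mu^9\sqrt n\log^7n)$, which is at most $n$ for large $n$. Also $K^b/(15000rm)\ge n^C$ for large $n$. By Theorem 1, every $(r,n^C)$-protocol has error at least $\frac12$ with probability at least $0.4$. $\square$

## C Limitations

1. Like those of Geirhos et al., our lower bounds are worst-case statements in the sup norm. They concern rare behavior of deliberately built networks, and say nothing about average error on natural images or about networks found by training.
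2. The user sees exact maximizers and their activations. Someone who reads the weights can evaluate $f$ directly. We do not model the trajectory of gradient ascent.
3. The protocol of Theorem 3 is economical in visualizations but need not be computationally efficient. Its regularizers are not designed to produce readable images.
4. We have not optimized the polynomial sizes of the circuits or the exponent $1/20$ in Corollary 2.
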